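# Maximizing Agreements in Correlation Clustering: An Elementary Proof of the 0.7666 Bound

Claude

*Autonomous unpublished manuscript*

**Abstract**

In correlation clustering, the weighted edges of a graph say which pairs of nodes are similar and which are different, and one seeks a partition of the nodes that respects as much of this weight as possible. Swamy [11] gave a 0.7666-approximation algorithm for this problem and for the $k$-clustering variant, which allows at most $k$ clusters. We give a short proof of both statements. Our rounding cuts the solution of the usual semidefinite program with a random hyperplane, and then cuts each side into two or three parts. It creates *at most 5 clusters* and keeps, in expectation, at least $23/30 > 0.7666$ of the value of the relaxation. The proof uses no Gaussian integrals, series expansions or computer verification. Apart from the solvability of semidefinite programs, it quotes only the two basic facts about a single random hyperplane from the analysis of MAX CUT.

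**Related Work.** The problem is due to Bansal, Blum and Chawla [1]. Swamy [11] showed that rounding with two random hyperplanes gives a ratio of 0.75. Charikar, Guruswami and Wirth [3] mixed two hyperplanes with three, which gives 0.7664 with up to 8 clusters. Swamy reached 0.7666 with 6 clusters by mixing two hyperplanes with the Frieze–Jerrum rounding [5] on six Gaussian vectors. His paper omits the analysis of that rounding, which it describes as much more involved. It also states, without proof, a ratio of 0.77 for $k \le 5$.

García-Soriano and Miyauchi [6] recently obtained 0.7818 by mixing the Frieze–Jerrum roundings on four and five vectors, and they improved the ratios for $3 \le k \le 16$. Their proof of 0.7818 is computer-assisted: it encloses Hermite coefficients up to degree 24 by validated numerical integration and then certifies a polynomial inequality. We do not improve on these ratios. Our aim is a proof of Swamy's main theorem [11, Theorem 2.2], for every $k$, that can be checked by hand.

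**Our Techniques.** The relaxations, the edge-by-edge analysis and the idea of occasionally using a finer partition than two hyperplanes all come from [3, 5, 11]. What we change is the finer partition. Ours is a hyperplane followed by the Frieze–Jerrum rounding on *three* vectors. The two stages are independent, so their probabilities multiply, and a crude estimate for the second stage suffices: a three-way cut separates a pair at most $3/2$ times as often as a hyperplane does. We prove this by counting inversions between two orderings of three objects. The estimate handles the similar pairs directly, and the different pairs through a triangle inequality.

Both tools have precedents. The exact separation probability of the three-way cut is known [4, 8], and our estimate is an instance of Ledoux's bound on noise sensitivity by Gaussian surface area [10]. The triangle inequality for separation probabilities appears in [2] and, as subadditivity in the angle, in [9]. We prove what we need directly. For $k \le 4$ we follow Swamy's suggestion of using one or two hyperplanes, and we supply the probabilities and the analysis.

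## 1 Problem Description

We use the general formulation of [11]. The input is a graph $G=(V,E)$ on $n \ge 2$ nodes, with weights $w_{\mathsf{in}}(e), w_{\mathsf{out}}(e) \ge 0$ on every edge. A clustering earns $w_{\mathsf{in}}(e)$ if it keeps the ends of $e$ together and $w_{\mathsf{out}}(e)$ if it separates them. Let $OPT$ be the largest total that a permitted clustering earns. As in [11], the algorithms are randomized and their guarantees hold in expectation. Throughout, $\alpha = 23/30$.

### 1.1 A Semidefinite Program.

For a parameter $\beta \in (0,1]$, consider the following program over unit vectors $x_v \in \mathbb{R}^n$.

$$
\begin{aligned}
\max\quad & \sum_{e=(u,v)} \bigl(w_{\mathsf{in}}(e)(1-z_{uv}) + w_{\mathsf{out}}(e)\,z_{uv}\bigr) && (\mathrm{SP}_\beta)\\
\text{s.t.}\quad & z_{uv} = \beta\,(1 - x_u\cdot x_v) \le 1 \qquad \text{for all } u,v .
\end{aligned}
$$

With $\beta=1$ this relaxes the unrestricted problem: represent the clusters by orthonormal vectors. With $\beta = 1-1/k$ it relaxes the $k$-clustering variant: represent them by vertices of a regular simplex, with pairwise inner products $-1/(k-1)$. In both cases $z_{uv}$ is 0 within a cluster and 1 across clusters.

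It therefore suffices to round so that every pair $u,v$ stays together with probability at least $\alpha(1-z_{uv})$ and is separated with probability at least $\alpha z_{uv}$.

We use two facts due to Goemans and Williamson [7]. First, a uniformly random hyperplane through the origin separates two unit vectors at angle $\pi t$ with probability $t$. Second,

$$
t \;\ge\; 0.878\cdot\frac{1-\cos \pi t}{2} \qquad \text{for } t \in [0,1]. \tag{1.1}
$$

The second fact is needed only when $k \le 4$.

## 2 The Algorithm

A *$j$-split* [5] draws independent standard Gaussian vectors $r_1,\dots,r_j \in \mathbb{R}^n$ and puts each unit vector $x$ in the part $i$ that maximizes $x\cdot r_i$. Ties have probability zero. A 2-split is just a cut by the random hyperplane with normal $r_1-r_2$.

Solve $(\mathrm{SP}_1)$ and round as follows, making all random choices independently.

1. Divide the vectors into side 1 and side 2 by a 2-split.
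2. Divide side 1 by a 2-split. Divide side 2 by a 2-split with probability $3/5$, and by a 3-split otherwise.

The non-empty parts, of which there are at most 5, are the clusters.

**Analysis.** The procedure can be applied to any unit vectors, whether or not they belong to the solution. By rotational symmetry, the probability that two of them stay together depends only on their angle $\pi t$. Call it $p_{\mathsf{in}}(t)$, and put $p_{\mathsf{out}}(t) = 1-p_{\mathsf{in}}(t)$.

**LEMMA 2.1.** *We have $p_{\mathsf{in}}(t) \ge (1-t)(1-1.1t)$ for all $t\in[0,1]$, and $p_{\mathsf{out}}(\frac12) = \alpha$.*

*Proof.* Let $\sigma(t)$ be the probability that a 3-split separates unit vectors $x,y$ at angle $\pi t$. Each of $x$ and $y$ orders $r_1,r_2,r_3$ by inner product. Let $N$ be the number of pairs on which the two orders disagree. They disagree on $r_i,r_j$ exactly when the hyperplane with normal $r_i-r_j$ separates $x$ from $y$, so $\mathrm{E}[N]=3t$.

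Let $A$ be the event that the orders have different top elements, and $B$ the event that they have different bottom elements. Then $\Pr[A]=\sigma(t)$, and negating all the $r_i$ shows that $\Pr[B]=\Pr[A]$. If $N=0$, neither event occurs. If $N=1$, the orders differ by one swap of neighbors, which leaves the top or the bottom in place. Hence $\mathbf{1}_A+\mathbf{1}_B \le N$ always, and taking expectations gives

$$
\sigma(t) \le 3t/2 .
$$

Also $\sigma(\frac12)=\frac23$, because orthogonal vectors have independent Gaussian projections and so choose their parts independently and uniformly.

By symmetry, each side in step 1 receives both $x$ and $y$ with probability $(1-t)/2$. Therefore

$$
p_{\mathsf{in}}(t) = \frac{1-t}{2}\Bigl[(1-t) + \tfrac35(1-t) + \tfrac25\bigl(1-\sigma(t)\bigr)\Bigr] = (1-t)\Bigl(1-\frac{4t+\sigma(t)}{5}\Bigr).
$$

This is at least $(1-t)(1-1.1t)$, and it equals $7/30$ at $t=\frac12$. ∎

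**LEMMA 2.2.** *If $t \in [0,\frac12]$, then $p_{\mathsf{in}}(t) \ge \alpha\cos\pi t$ and $p_{\mathsf{out}}(t) \ge \alpha(1-\cos\pi t)$.*

*Proof.* Both bounds come down to a check at $t=\frac14$. Put $a=\alpha/\sqrt2$, so that $0.5421<a<0.54212$.

For the first bound, it suffices to show that $f(t) = (1-t)(1-1.1t)-\alpha\cos\pi t$ is positive. We have

$$
f(\tfrac14) = 0.54375-a > 0.0016, \qquad f'(\tfrac14) = \pi a-1.55 \in (0,\,0.154),
$$

and $f''(t) = 2.2+\alpha\pi^2\cos\pi t$. Thus $f$ is convex on $[0,\frac12]$, and so it is increasing and positive on $[\frac14,\frac12]$. On $[0,\frac14]$ we have $f'' \ge 2.2+\pi^2a>7.5$. So for $h \in [0,\frac14]$,

$$
f(\tfrac14-h) \ge 0.0016-0.154\,h+3.75\,h^2 > 0,
$$

where the last step holds because $0.154^2 < 0.024 = 4\cdot 0.0016\cdot 3.75$.

For the second bound, take unit vectors $x,y,y'$ in a plane, at polar angles $0$, $\pi t$ and $\pi/2$. A clustering that separates $x$ from $y'$ must separate $y$ from one of them, so $\alpha \le p_{\mathsf{out}}(t)+p_{\mathsf{out}}(\frac12-t)$. Lemma 2.1 gives $p_{\mathsf{out}}(s)\le 2.1s$ for all $s \in [0,1]$. Moreover, step 1 alone separates $x$ from $y$ with probability $t$. We thus have two linear lower bounds:

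$$
p_{\mathsf{out}}(t) \ge t \qquad\text{and}\qquad p_{\mathsf{out}}(t) \ge \alpha-2.1\,(\tfrac12-t).
$$

The function $g(t)=\alpha(1-\cos\pi t)$ is convex on $[0,\frac12]$. It meets the first line at $t=0$ and the second at $t=\frac12$. At $t=\frac14$ both lines exceed $0.24$, while $g(\frac14)=\alpha-a<0.23$. So $g$ lies below the first line on $[0,\frac14]$ and below the second on $[\frac14,\frac12]$. ∎

**THEOREM 2.1.** *From any feasible solution to $(\mathrm{SP}_1)$ of value $Z$, the rounding produces at most 5 clusters and earns at least $\frac{23}{30}Z$ in expectation.*

*Proof.* Feasibility means that $x_u\cdot x_v=\cos\pi t$ for some $t\in[0,\frac12]$. By Lemma 2.2, the edge $e=(u,v)$ earns at least $\alpha\bigl(w_{\mathsf{in}}(e)(1-z_{uv})+w_{\mathsf{out}}(e)z_{uv}\bigr)$ in expectation. Sum over the edges. ∎

### 2.1 Fewer Clusters.

Theorem 2.1 covers every $k\ge5$, and $k=1$ is trivial. For $k\in\{2,3,4\}$, solve $(\mathrm{SP}_\beta)$ with $\beta=1-1/k$, carry out step 1, and replace step 2 as follows.

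- If $k=2$, do nothing.
- If $k=3$, divide side 1 by a 2-split.
- If $k=4$, divide side 1 by a 2-split, and with probability $1/2$ do the same to side 2.

This creates at most $k$ clusters. As in Lemma 2.1, two vectors at angle $\pi t$ stay together with probability $(1-t)(1-ct)$, where $c=0,\frac12,\frac34$ for $k=2,3,4$ respectively.

**LEMMA 2.3.** *Let $k \in \{2,3,4\}$, with $\beta$ and $c$ as above, and put $S(t)=1-(1-t)(1-ct)$. If $t\in[0,1]$ and $z=\beta(1-\cos\pi t)\le1$, then $S(t)\ge\alpha z$ and $1-S(t)\ge\alpha(1-z)$.*

*Proof.* Let $Q(p)=cp^2+(1-c-\frac74\beta)p+\alpha(2\beta-1)$, and take $\tau\le 0.878/(2\beta)$ from the following table.

| $k$ | $\beta$ | $c$ | $\tau$ | $S(\tau)$ | $Q(p)$ |
|---|---|---|---|---|---|
| 2 | $1/2$ | $0$ | $0.878$ | $0.878$ | $\frac18p$ |
| 3 | $2/3$ | $1/2$ | $0.658$ | $>0.770$ | $\frac12p^2-\frac23p+\frac{23}{90}$ |
| 4 | $3/4$ | $3/4$ | $0.585$ | $>0.767$ | $\frac34p^2-\frac{17}{16}p+\frac{23}{60}$ |

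By (1.1), $t\ge\tau z$. On $[0,1]$ the function $S$ is increasing and concave, with $S(0)=0$. Since $0 \le z \le 1$, it follows that $S(t)\ge S(\tau z)\ge zS(\tau)\ge\alpha z$.

Now put $p=1-t$. Applying (1.1) to $p$ gives $1+\cos\pi t\le 2p/0.878$, so $\alpha(1+\cos\pi t)\le\frac74p$. We have $1-S(t)=cp^2+(1-c)p$ and $1-z=\beta(1+\cos\pi t)-(2\beta-1)$, and therefore

$$
1-S(t)-\alpha(1-z)\ \ge\ Q(p).
$$

Finally, $Q(p)\ge0$. This is clear for $k=2$, and for $k=3,4$ the discriminants $\frac49-\frac{23}{45}$ and $\frac{289}{256}-\frac{23}{20}$ are negative. ∎

**THEOREM 2.2.** *Maximizing agreements admits a randomized polynomial-time 0.7666-approximation algorithm that creates at most 5 clusters. For every $k$, the $k$-clustering variant admits the same ratio.*

*Proof.* We may assume that at least two clusters are allowed. Let $W=\sum_e\bigl(w_{\mathsf{in}}(e)+w_{\mathsf{out}}(e)\bigr)$. Placing each node in one of two clusters by a fair coin earns $W/2$ on average, so $OPT\ge W/2$. In polynomial time we can solve the appropriate program $(\mathrm{SP}_\beta)$ to within an additive $10^{-5}W$, which gives a solution of value $Z\ge(1-2\cdot10^{-5})\,OPT$.

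If $k\ge5$ or the number of clusters is unrestricted, apply Theorem 2.1. Otherwise use the rounding of this subsection and sum the bounds of Lemma 2.3 over the edges. In each case the clustering is permitted, and its expected value is at least $\frac{23}{30}Z\ge0.7666\cdot OPT$. ∎
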